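\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Kc}{\overline{K}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Bounded static feedback that brakes before every overshoot\\ stabilizes integrator chains only up to order four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded control cannot prevent overshoot from all initial states. The natural fallback, obtained for instance by saturating the second-order law of \citet{RE25b}, is to push the output toward the setpoint only if no overshoot will follow, and otherwise to brake or coast. We determine when this rule is compatible with convergence for a chain of $n\ge2$ integrators with a matched disturbance bounded by $D$, under static feedback bounded by $\gamma$ and with Filippov solutions. (i) It is compatible if and only if $n\le3$ and $\gamma>D$, or $n=4$ and $\gamma>2D$. The convergence can then be made global and finite-time, without overshoot on the interior of the largest possible set. For $n\ge5$ it fails even locally, for $D=0$ and any amplitude. (ii) For $n\ge3$, a convergent feedback that merely never causes an overshoot which the free motion would avoid has solutions with infinitely many overshoots. (iii) Feedbacks with this weaker property exist for all $n$ and all $\gamma>D$. They are smooth outside the origin, globally finite-time stabilizing, and non-overshooting from both sides wherever a fraction $c_n>0$ of the net amplitude $\gamma-D$ would suffice, with $c_n=1$ for $n\le4$.
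\end{abstract}

\noindent\emph{Keywords:} Higher-order dynamics, robust control, finite-time convergence, quasi-continuous control, non-overshooting, amplitude limitation, fundamental limitations

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:1}

The perturbed chain of integrators is the standard model for output regulation with a known relative degree. Higher-order sliding mode controls bring it to rest in finite time with a bounded input. They can be made quasi-continuous, that is, continuous outside the origin \citep{Levant05a,Levant05b}. In many applications the output should also not pass beyond its setpoint.

Non-overshooting controls of arbitrary order have been designed by backstepping \citep{KB06}, pole placement \citep{Schmid19} and homogeneous feedback \citep{PK23}. In these designs the gains are chosen according to the initial state. Sliding mode control with state and input constraints was studied by \citet{IRF17}, who prove maximality of the domain of attraction for orders one and two. For linear controllers, limitations of monotone tracking caused by the plant zeros and the controller order are described by \citet{Tag25}.

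For the double integrator, \citet{RE25a,RE25b} obtained a single robust finite-time law that avoids overshoot on whichever side of the setpoint the output starts. Their second paper aims at a law that is defined on the whole state space and has a limited amplitude. The amplitude remains unbounded where the output approaches the setpoint too fast, and this cannot be avoided. A real actuator saturates there. It brakes as hard as it can, the output overshoots, and the same law takes over on the other side. This raises the question whether a globally convergent control of higher order can behave in the same way. The question is specific to two-sided laws, since a one-sided law may simply drive every remaining state toward its preferred side.

We answer it completely for static feedback with Filippov solutions. Call a feedback \emph{cautious} if it never pushes toward the setpoint ahead of an overshoot. With the amplitude bound $\gamma$ and the disturbance bound $D$, a convergent cautious feedback exists exactly under the following conditions (Theorems~\ref{thm:five} and \ref{thm:main}):
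\begin{center}
\begin{tabular}{c|ccc}
order & $n=2,3$ & $n=4$ & $n\ge5$\\ \hline
condition & $\gamma>D$ & $\gamma>2D$ & never
\end{tabular}
\end{center}
We then ask only that the control should not create an overshoot which the free motion would avoid. From order three on, a convergent feedback with this property has solutions that overshoot infinitely often (Theorem~\ref{thm:ring}). The property can nevertheless be achieved for every order and every $\gamma>D$, by a bounded quasi-continuous law with global finite-time convergence (Theorem~\ref{thm:all}). The non-overshooting set of this law is the largest possible for $n\le4$. For $n\ge5$ we prove this only up to a constant factor in the net amplitude $\gamma-D$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Control system}
\label{sec:2}

For $n\ge2$ we study the system
\begin{equation}\label{eq:sys}
\dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=v=u+d,\qquad y=x_1,
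\end{equation}
where $d$ is measurable and $|d(t)|\le D$, with $D\ge0$. A \emph{feedback} is a locally bounded measurable function $u(x)$. Solutions are those of \citet{Fil88}. Thus $u(t)\in U(x(t))$ for almost every $t$, where the interval $U(x)$ is the Filippov regularization of $u$. We will often use that a zero of $y$ at which $x\ne0$ is isolated.

Put $r_i=n+1-i$ and $\Delta_\lambda x=(\lambda^{r_i}x_i)_i$ for $\lambda>0$. Homogeneity refers to these dilations, and a \emph{cone} is a set invariant under them. A homogeneous feedback is one of degree zero. We write $\|\cdot\|$ for an even homogeneous norm that is smooth outside the origin, so $\|\Delta_\lambda x\|=\lambda\|x\|$.

A feedback is \emph{attracting} if, for every admissible $d$, all solutions starting in some neighborhood of the origin exist on $[0,\infty)$ and tend to zero. It is \emph{finite-time stabilizing} if there is a constant $C$ such that all solutions, for all admissible $d$, satisfy
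\begin{equation}\label{eq:fts}
\|x(t)\|\le C\|x(0)\|\ \text{ for } t\ge0,\qquad x(t)=0\ \text{ for } t\ge C\|x(0)\|.
\end{equation}
The negative results below assume only the first property, and the positive results provide the second.

The free motion from $x$ is $p_x(s)=\sum_{i=1}^n x_is^{i-1}/(i-1)!$. Define the open cones
\begin{align*}
K_0&=\{x:\ x_n>0,\ p_x(s)>0\text{ for all }s\ge0\},\\
K_b&=\{x:\ p_x(s)+bs^n/n!>0\text{ for all }s\ge0\},\qquad b>0.
\end{align*}
For $b>0$ the closure $\Kc_b$ is given by the non-strict inequality. The first nonzero coordinate of a point of $\Kc_b$ is positive, so $\Kc_b\cap(-\Kc_b)=\{0\}$. We write $\pm K_b$ for $K_b\cup(-K_b)$, and $Z_b$ for its complement.

Along a solution, put $P_t(\tau)=p_{x(t)}(\tau-t)+b(\tau-t)^n/n!$. Then $P_t(t)=y(t)$, and differentiation in $t$ gives
\begin{equation}\label{eq:P}
P_{t'}(\tau)-P_t(\tau)=\int_t^{t'}\frac{(\tau-r)^{n-1}}{(n-1)!}\,\bigl(v(r)-b\bigr)\,dr .
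\end{equation}
Hence $K_b$ and $\Kc_b$ are forward invariant as long as $v\ge b$. If instead $v\le b$, then $y\le P_0$.

Suppose that $|u|\le\gamma$ and $a=\gamma-D>0$. From a state outside $\pm\Kc_a$, one of the disturbances $d\equiv\pm D$ forces $y$ to change sign, whatever the control does. So $\pm\Kc_a$ is the largest set from which overshoot can be excluded.

\begin{defn}\label{def:1}
The output \emph{overshoots after} $t$ if $y$ takes both positive and negative values on $[t,\infty)$. A feedback is
\begin{itemize}
\item \emph{cautious} if, along every solution and for every admissible $d$, one has $y(t)u(t)\ge0$ for almost every $t$ after which the output overshoots;
\item \emph{harmless} if, for $d=0$, the output never overshoots after an instant at which $x\in\pm K_0$.
\end{itemize}
\end{defn}

For $n\le4$, the proposed cautious control is
\begin{equation}\label{eq:law}
u(x)=\begin{cases}
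u_+(x) & \text{if } x\in K_a,\\
-u_+(-x) & \text{if } x\in -K_a,\\
0 & \text{if } x\in Z_a,\ n=4 \text{ and } x_1x_2<0,\\
\gamma\sign x_1 & \text{otherwise},
\end{cases}
\end{equation}
where $u_+$ is the one-sided law of Proposition~\ref{prop:inner} with $b=a$. At order four, the control thus stops braking while it approaches an overshoot that it cannot exclude. Three remarks explain Definition~\ref{def:1}.

\begin{rem}\label{rem:source}
The law of \citet{RE25b} with gain $\gamma_0>D$ is cautious when saturated at any level $\gamma\ge\gamma_0+2D$. For $x_1>0$ it equals $-\gamma_0$ if $x_2\ge0$. If $x_2<0$ it equals $z-\gamma_0$, where $z=x_2^2/x_1$ satisfies $\dot z=(2\gamma_0-2d-z)|x_2|/x_1$. Once the control has been negative, $z$ stays below $2(\gamma_0+D)$ during the descent. The saturation is then inactive, and $x_1$ can vanish only together with $x_2$. More generally, any design that uses a non-overshooting law on an invariant set and brakes elsewhere is cautious.
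\end{rem}

\begin{rem}\label{rem:imp}
A cautious feedback is harmless. Indeed, let $d=0$ and $x(t_0)\in K_0$, and suppose that the output overshoots after $t_0$. Then $u\ge0$ up to the first zero $t_1>t_0$ of $y$. This gives $y(t_1)\ge p_{x(t_0)}(t_1-t_0)>0$, a contradiction.
\end{rem}

\begin{rem}\label{rem:known}
For $n\ge3$, a feedback with $u\le-c<0$ near $e_n=(0,\dots,0,1)^\top$ is not harmless. To see this, start from the state in $K_0$ with $p_x(s)=s^{n-3}(s-\tau)^2/(n-1)!+\tau^{n+1}$. For small $\tau>0$ one gets $y(\tau)\le\tau^{n+1}-c\tau^n/n!<0$. This applies, at any gain, to every stabilizing linear feedback and to the controls of \citet{Levant05b} and \citet{PK23}.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Unperturbed behavior}
\label{sec:3}

Both obstructions already appear for $d=0$, which is assumed in this section. We first find a solution that never settles on either side of the setpoint. We then show that for $n\ge5$ such a solution cannot converge under a cautious control. The initial states are taken on the circle
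\[
\Gamma_\rho=\{x:\ x_1=\dots=x_{n-2}=0,\ x_{n-1}^2+x_n^2=\rho^2\}.
\]

\subsection{Infinitely many overshoots for $n\ge3$}

The proof is a shooting argument in the manner of \citet{Waz47}. It uses Kneser's theorem for differential inclusions: if all solutions from a compact connected set exist on $[0,T]$, then they form a compact connected subset of $C([0,T];\R^n)$ \citep{AC84,Fil88}.

\begin{thm}\label{thm:ring}
Let $n\ge3$, and let the feedback be harmless and attracting. For every small $\rho>0$ there are a solution with $d=0$ and $x(0)\in\Gamma_\rho$, and a time $T\in(0,\infty]$, such that $y$ takes both signs on $[t,T)$ for every $t<T$, and $y=0$ on $[T,\infty)$. In particular, $y$ changes sign infinitely often.
\end{thm}

\begin{proof}
\emph{Step 1: some solution from $\Gamma_\rho$ never meets $\pm K_0$.} Suppose that every solution meets this open set. By compactness, all of them do so before a common time $T_0$. Those meeting $K_0$ and those meeting $-K_0$ form two relatively open sets, which cover the set of solutions on $[0,T_0]$. The two sets are disjoint because the feedback is harmless. Both are nonempty, since all coordinates of a solution from $\pm\rho e_n$ have the sign $\pm$ for small $t>0$. This contradicts connectedness.

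\emph{Step 2: if $x(t)\to0$, $y(t_0)=0$, and $y\ge0$, $y\not\equiv0$ on $[t_0,\infty)$, then $x$ meets $K_0$.} A monotone function that tends to zero does not change sign. So if $x_n\le0$ on $[t_0,\infty)$, then $x_{n-1},\dots,x_1$ are in turn monotone there, and $y\equiv0$. Hence $x_n$ has a positive maximum on $[t_0,\infty)$. Let $t_1$ be the last time at which it is attained. For $s>0$,
\[
p_{x(t_1)}(s)=y(t_1+s)+\int_0^s\frac{(s-r)^{n-2}}{(n-2)!}\bigl(x_n(t_1)-x_n(t_1+r)\bigr)\,dr>0 .
\]
Thus $p_{x(t_1)}(s)=s^kq(s)$ for some $k\ge0$, where $q$ has degree $n-1-k$ and is positive on $[0,\infty)$. For $t$ slightly larger than $t_1$, the coordinates $x_1,\dots,x_k$ are positive. The remaining terms of $p_{x(t)}$ equal $s^k$ times a polynomial of the same degree as $q$ and close to it, hence positive on $[0,\infty)$. Therefore $x(t)\in K_0$.

\emph{Step 3.} Take the solution from Step 1. By Step 2 and its mirror image, after each zero the output either overshoots or vanishes identically. Since $y(0)=0$ and $x(0)\ne0$, it overshoots after $0$. The times after which it overshoots form an interval $[0,T)$. If $T<\infty$, then $y(T)=0$ by continuity, and so $y=0$ on $[T,\infty)$.
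\end{proof}

\subsection{Loss of convergence for $n\ge5$}

Quadratic forms in the derivatives and counts of sign changes along the chain are classical tools for the inequality $yy^{(n)}\ge0$, see \citet{MPS90,Bar92,KC93,Elias97}. Here they are combined into a piecewise quadratic function of five coordinates, which serves all the orders in question.

\begin{prop}\label{prop:growth}
Let $n\ge5$, and let $x$ be a trajectory of \eqref{eq:sys} on $[0,\infty)$ with $x(0)\in\Gamma_\rho$, $\rho>0$, and $yy^{(n)}\ge0$ almost everywhere. Then $x(t)$ does not tend to zero.
\end{prop}

\begin{proof}
Suppose that $x(t)\to0$. Let $[0,T)$ be the maximal interval on which $x\ne0$, so that $x(t)\to0$ as $t\to T$.

\emph{Step 1: for $t<T$, the vector $x(t)$ has both a positive and a negative coordinate.} Otherwise we may assume that all coordinates are nonnegative. Then $y>0$ just after $t$. As long as $y>0$ we have $y^{(n)}\ge0$, so no coordinate decreases. Thus $y$ stays positive and nondecreasing, a contradiction. In particular, $x_{n-1}(0)x_n(0)<0$.

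\emph{Step 2: the case $n=5$.} Put
\begin{equation}\label{eq:F}
F=\tfrac12x_3^2-x_2x_4+x_1x_5,\qquad\text{so that}\qquad \dot F=y\,y^{(5)} .
\end{equation}
For $n=5$, the function $F$ is nondecreasing, starts at zero and tends to zero. Hence $y^{(5)}=0$ almost everywhere on $[0,T)$, and $x_5$ is a nonzero constant there. This is a contradiction. From now on let $n\ge6$.

\emph{Step 3: counting sign changes.} Fix $t\in(0,T)$. None of $x_1,\dots,x_n$ vanishes identically on $[0,t]$. Let $N_i$ be the number of sign changes of $x_i$ on $[0,t]$. Square brackets around a statement denote $1$ if it is true and $0$ otherwise.

The number $N_1$ is finite, and $x_n$ is monotone on each of the $N_1+1$ intervals on which $y$ does not change sign. Hence
\begin{equation}\label{eq:top}
N_n+[x_n(t)=0]\le N_1+1 .
\end{equation}
By Rolle's theorem all $N_i$ are finite. Let $\ell_i\in\{\pm1\}$ be the last sign that $x_i$ takes on $[0,t]$. For $i<n$ we claim that
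\begin{equation}\label{eq:rolle}
N_{i+1}\ge N_i+[x_i(t)=0\text{ or }\ell_i\ne\ell_{i+1}]-[x_i(0)\ne0].
\end{equation}
Choose points $t_0<\dots<t_{N_i}$ at which $x_i$ alternates in sign. The derivative $x_{i+1}$ takes the sign of $x_i(t_j)$ somewhere in $(t_{j-1},t_j)$. If $x_i(0)=0$, it also takes the sign of $x_i(t_0)$ in $(0,t_0)$. If no point has been obtained, \eqref{eq:rolle} is trivial. Otherwise the last sign obtained is $\ell_i$. If $x_i(t)=0$ or $\ell_{i+1}\ne\ell_i$, then $x_{i+1}$ takes the sign $-\ell_i$ later on. This proves \eqref{eq:rolle}.

Among the indices $i<n$, only $i=n-1$ has $x_i(0)\ne0$. Summing \eqref{eq:rolle} and using \eqref{eq:top}, we find that the set
\[
I=\{i\le n:\ x_i(t)=0\}\cup\{i<n:\ \ell_i\ne\ell_{i+1}\}
\]
has at most two elements. This has three consequences for every $t\in(0,T)$:
\begin{itemize}
\item[(a)] the sequence $x_1(t),\dots,x_n(t)$ has at most two sign changes, zeros being ignored;
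\item[(b)] no two consecutive coordinates vanish;
\item[(c)] if $x_i(t)=0$ and $1<i<n$, then $x_{i-1}(t)x_{i+1}(t)<0$.
\end{itemize}
Property (a) is immediate. If $x_j(t)=x_{j+1}(t)=0$, then $I=\{j,j+1\}$. When $j+2\le n$, the zero of $x_j$ is double and $\ell_j=\ell_{j+2}$. So all nonzero coordinates have the same sign, contrary to Step 1. This proves (b). If $x_i(t)=0$ and $x_{i-1}(t)x_{i+1}(t)>0$, then $\ell_i=-\ell_{i+1}=-\ell_{i-1}$. Hence $I=\{i-1,i\}$, and Step 1 is contradicted again. This proves (c).

\emph{Step 4: a nondecreasing function.} Let $\omega=x_1x_5$ if the sequence $x_1,\dots,x_5$ has two sign changes, and $\omega=0$ otherwise. Then $\omega\ge0$. By (c), the number of these sign changes is locally constant in $t$ wherever $x_1x_5\ne0$, so $\omega$ is continuous on $(0,T)$. Put $W=\omega-x_2x_4$ and
\[
\Phi=\begin{cases}
\frac12x_3^2+W & \text{if } x_3x_4<0,\\[1mm]
\frac12x_3^2+\max\{W,0\} & \text{if } x_3x_4\ge0 .
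\end{cases}
\]
If $x_3x_4=0$, then $W\ge0$ by (c). Hence $\Phi$ is continuous on $(0,T)$.

By (b), the zeros of $x_1,\dots,x_5$ are isolated. Consider an interval that contains none of them. There are three cases.
\begin{itemize}
\item The sequence $x_1,\dots,x_5$ has two sign changes. Then $x_1x_6\ge0$ by (a), so $\dot F\ge0$. If $x_3x_4<0$, then $\Phi=F$. If $x_3x_4>0$, then $\Phi=\max\{F,x_3^2/2\}$, and both functions are nondecreasing.
\item It has at most one sign change and $x_2x_4<0$. Then $\Phi=x_3^2/2-x_2x_4$, and $x_5$ has the sign of $x_4$. So $\dot\Phi=-x_2x_5>0$.
\item It has at most one sign change and $x_2x_4>0$. Then $x_3x_4>0$, and $\Phi=x_3^2/2$ increases.
\end{itemize}
Thus $\Phi$ is nondecreasing on $(0,T)$. For small $t>0$, both $x_3$ and $x_4$ have the sign of $x_{n-1}(0)$, so $\Phi>0$. But $\Phi\to0$ as $t\to T$, a contradiction.
\end{proof}

\begin{thm}\label{thm:five}
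For $n\ge5$, no cautious feedback is attracting, even if $D=0$ and no amplitude bound is prescribed.
\end{thm}

\begin{proof}
By Remark~\ref{rem:imp}, Theorem~\ref{thm:ring} would apply to such a feedback. Along the solution given there, the output overshoots after every $t<T$ and vanishes for $t\ge T$. Since the feedback is cautious, $yy^{(n)}\ge0$ almost everywhere. By Proposition~\ref{prop:growth}, this solution does not tend to zero.
\end{proof}

\begin{rem}\label{rem:dyn}
The static form of the control was used only for the compactness and connectedness of the set of solutions. Theorems~\ref{thm:ring} and \ref{thm:five} therefore also hold for any dynamic, time-varying or output-based controller whose trajectory depends continuously on $x(0)$, uniformly on bounded time intervals. Controllers with discrete logic that lack this continuity are not covered.
\end{rem}

\subsection{Analytic illustration}

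The simplest law that always brakes is $u=y$. It has the oscillating solution
\[
y(t)=e^{t\cos(2\pi/n)}\sin\bigl(t\sin(2\pi/n)\bigr),
\]
which decays for $n=3$, is periodic for $n=4$ and grows for $n\ge5$. Theorem~\ref{thm:five} shows that for $n\ge5$ no nonlinear modulation of the braking force restores convergence, whatever law is used on the non-overshooting set. In the neutral case $n=4$, the control and the disturbance compete in modulating this force. This leads to the factor $2$ in the next section.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Perturbed behavior}
\label{sec:4}

We use standard facts on homogeneous inclusions \citep{Levant05a,BEPP14,LL16}. For $k\le n$, consider on $\R^k$ the inclusion $\dot x_i=x_{i+1}$ for $i<k$, $\dot x_k\in\F(x)$. Here $\F$ is upper semicontinuous and homogeneous of degree $r_{k+1}$, and its values are nonempty compact intervals. Another such map $\F'$ is an \emph{$\varepsilon$-perturbation} of $\F$ if $\F'(0)\subset\F(0)$ and, for $\|x\|=1$, the set $\F'(x)$ lies in the convex hull of the sets $\F(z)$ with $\|z\|=1$ and $|z-x|\le\varepsilon$.
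\begin{itemize}
\item[(H1)] A sequence of solutions of $\varepsilon_j$-perturbations, with $\varepsilon_j\to0$ and bounded initial states, has a subsequence converging locally uniformly to a solution of the original inclusion.
\item[(H2)] If every solution satisfies $\inf_{t\ge0}\|x(t)\|=0$, then \eqref{eq:fts} holds for the inclusion and for all its $\varepsilon$-perturbations with small $\varepsilon$.
\item[(H3)] If \eqref{eq:fts} holds, there is a positive definite homogeneous function, of class $C^1$ outside the origin, whose derivative along the inclusion is bounded above by a continuous negative definite function.
\end{itemize}
For (H2), note that (H1) gives a common time within which all solutions from the unit sphere halve their norm; one then iterates using the dilations. Smooth $\varepsilon$-perturbations of a homogeneous feedback are obtained by a partition of unity on the unit sphere. One glues constants taken from $U(x)$ on small balls, together with any smooth pieces of the feedback that are to be kept.

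\subsection{Motion in the non-overshooting set and on its boundary}

We first need a one-sided law. It is built by nested homogeneous backstepping as in \citet{Levant05a}, with surfaces that can be crossed in one direction only, as in \citet{KB06}.

\begin{prop}\label{prop:inner}
Let $0<b\le\gamma-D$. There is a smooth function $\chi:\R^n\setminus\{0\}\to[0,1]$, homogeneous of degree zero and with support in $K_b$, such that $u_+=\gamma(1-2\chi)$ is finite-time stabilizing. A solution of this closed loop that starts in $K_b$, or in $\Kc_b$, stays in that set until it reaches the origin.
\end{prop}

\begin{proof}
Write $z_k=(x_1,\dots,x_k)$. We construct functions $\sigma_k(z_k)$, homogeneous of degree $r_k$ and smooth for $z_k\ne0$, with $\partial\sigma_k/\partial x_k\ge1/2$. Start with $\sigma_1=x_1$. Given $\sigma_k$, homogeneity provides $L_k>0$ such that, for $z_k\ne0$,
\begin{equation}\label{eq:reach}
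\pm\dot x_k\ge L_k\|z_k\|^{r_{k+1}}\quad\Longrightarrow\quad \pm\dot\sigma_k\ge\|z_k\|^{r_{k+1}} .
\end{equation}
The last quantity is at least a positive multiple of $|\sigma_k|^{1-1/r_k}$, so \eqref{eq:reach} yields finite reaching times. For $k<n$ put
\[
\varphi_k=L_k\|z_k\|^{r_{k+1}}\,h\Bigl(\frac{\sigma_k}{\varepsilon_k\|z_k\|^{r_k}}\Bigr),\qquad
\sigma_{k+1}=x_{k+1}-\varphi_k\,g_k\Bigl(\frac{x_{k+1}}{\|z_k\|^{r_{k+1}}}\Bigr).
\]
Here $h:\R\to[-1,1]$ is smooth, with $h=1$ on $(-\infty,0]$ and $h=-1$ on $[1,\infty)$. The function $g_k$ is smooth with compact support, equals $1$ on $[-L_k,L_k]$, and satisfies $|g_k'|\le1/(2L_k)$. At $z_k=0$ we set $\varphi_k=0$ and $\sigma_{k+1}=x_{k+1}$. Then $\sigma_{k+1}$ has the required properties, and it has the sign of $x_{k+1}-\varphi_k$.

We choose $\varepsilon_k$ so that the chain of length $k$ with $\dot x_k=\varphi_k$ satisfies \eqref{eq:fts}. Under the relay $\dot x_k=-L_k\|z_k\|^{r_{k+1}}\sign\sigma_k$, the surface $\sigma_k=0$ is reached in finite time and never left. For $k=1$ this surface is the origin. For $k>1$ we have $\dot x_{k-1}=\varphi_{k-1}$ on it, and the origin is reached by induction. As $\varepsilon_k\to0$, the law $\varphi_k$ is an arbitrarily small perturbation of this relay, so (H2) applies.

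After multiplying $x,u,d$ by a constant, we may assume $b\ge L_n$. Put $B=\gamma+D$ and $\Omega=\{\sigma_1>0,\dots,\sigma_n>0\}$. Consider the inclusion
\begin{equation}\label{eq:relay}
v\in[-B,-b]\ \text{ in }\Omega,\qquad v\in[b,B]\ \text{ outside }\overline\Omega,\qquad v\in[-B,B]\ \text{ on }\partial\Omega .
\end{equation}
By \eqref{eq:reach}, the inequality $\sigma_n\ge0$ is attained in finite time and never lost. Once $\sigma_{k+1}\ge0$, we have $\dot x_k\ge\varphi_k$. Then $\dot\sigma_k\ge\|z_k\|^{r_{k+1}}$ wherever $\sigma_k\le0$ and $z_k\ne0$. So the set where all $\sigma_k\ge0$ is reached in finite time and is forward invariant.

In this set, the times with $x\ne0$ at which some $\sigma_k$, $k<n$, vanishes form a null set, because at such a time either $\dot\sigma_k>0$ or $y=0$. Hence $\dot\sigma_n\le-1$ almost everywhere on $\{\sigma_n>0\}$. Eventually $\sigma_n=0$, that is, $\dot x_{n-1}=\varphi_{n-1}$, and the solution reaches the origin.

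From each point of $\Omega$, the inclusion \eqref{eq:relay} has a solution with $|v|\le b$. Along it, $0\le y\le P_0$. So $\Omega\subset\Kc_b$, and $\Omega\subset K_b$ because $\Omega$ is open. Take $\chi$ with support in $\Omega$, equal to $1$ at the points of the unit sphere whose distance from the part of the sphere outside $\Omega$ is at least $\varepsilon$. Then $u_++[-D,D]$ is an $\varepsilon$-perturbation of \eqref{eq:relay}, and (H2) gives \eqref{eq:fts} for small $\varepsilon$.

Finally, $u_+=\gamma$ and hence $v\ge b$ near every point of $\partial K_b\setminus\{0\}$. By \eqref{eq:P}, a solution cannot leave $K_b$ or $\Kc_b$ through such a point.
\end{proof}

\begin{prop}\label{prop:ride}
If a trajectory of \eqref{eq:sys} stays in $Z_b\setminus\{0\}$, where $b>0$, then $v=b\sign x_1$ for almost every $t$ with $x(t)\in\pm\Kc_b$.
\end{prop}

\begin{proof}
By symmetry it suffices to consider times with $x(t)\in\Kc_b$ and $x_1(t)>0$. Then $P_t\ge0$ on $[t,\infty)$, with a zero at some $\tau>t$. Suppose that $\dot x_n(t)$ exists and differs from $b$. Then $e(r)=x_n(r)-x_n(t)-b(r-t)$ has a strict sign for $r$ slightly larger than $t$. Integration by parts in \eqref{eq:P} gives
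\[
P_{t'}(\tau)-P_t(\tau)=e(t')\frac{(\tau-t')^{n-1}}{(n-1)!}+\int_t^{t'}e(r)\frac{(\tau-r)^{n-2}}{(n-2)!}\,dr .
\]
For $t'$ slightly larger than $t$, this has the sign of $e$ for all $\tau\ge t'$. A positive sign gives $x(t')\in K_b$, which is excluded. A negative sign gives $x(t')\notin\Kc_b$ for all such $t'$, and this can occur for only countably many $t$.
\end{proof}

\subsection{Cautious control up to order four}

We can now give the complete classification.

\begin{thm}\label{thm:main}
Let $n\ge2$, $\gamma>0$ and $D\ge0$. A cautious attracting feedback with $|u|\le\gamma$ exists if and only if
\begin{equation}\label{eq:cond}
n\le3\ \text{ and }\ \gamma>D,\qquad\text{or}\qquad n=4\ \text{ and }\ \gamma>2D .
\end{equation}
Under \eqref{eq:cond}, the feedback \eqref{eq:law} is cautious and finite-time stabilizing, and no solution starting in $\pm K_a$, $a=\gamma-D$, overshoots. Moreover, for every closed cone $S\subset K_a\cup\{0\}$ there is a cautious finite-time stabilizing feedback with $|u|\le\gamma$ that is smooth outside the origin and has no overshoot from $\pm S$.
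\end{thm}

\begin{proof}
\emph{Necessity.} Theorem~\ref{thm:five} excludes $n\ge5$. If $\gamma\le D$, then $d\equiv D$ gives $\dot x_n\ge0$, and no solution with $x_n(0)>0$ converges.

Let $n=4$ and $\gamma\le2D$. For $L>0$ consider the Euler spline
\[
y_L(t)=\frac D{24}\bigl(t^4-2Lt^3+L^3t\bigr)\quad(0\le t\le L),\qquad y_L(t+L)=-y_L(t).
\]
It is of class $C^3$, is positive on $(0,L)$, and satisfies $y_L^{(4)}=D\sign y_L$. Let $x$ be its state at a time in $(0,L)$. For $d\equiv-D$ we have $v\le\gamma-D\le D$. So every solution from $x$ lies below the quartic above, which is negative just after $L$. Every such solution therefore overshoots. If $U(x)\subset(-\infty,0)$, upper semicontinuity would make the control negative on an initial interval, which is not cautious. Hence $\max U(x)\in[0,\gamma]$.

Along $y_L$, select $u(t)=\max U(x(t))$ where $y_L>0$, and symmetrically $u(t)=\min U(x(t))$ where $y_L<0$. This selection is measurable, and $d=D\sign y_L-u$ satisfies $|d|\le D$. So $y_L$ is a periodic solution of the closed loop. Since $L$ is arbitrarily small, the feedback is not attracting.

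\emph{Sufficiency.} Assume \eqref{eq:cond} and apply \eqref{eq:law}. By Proposition~\ref{prop:inner}, a solution that enters $K_a$ or $-K_a$ stays in that set until it reaches the origin. In $Z_a$ we have $yu\ge0$. It thus remains to prove \eqref{eq:fts}. By (H2), it suffices to exclude a solution that stays in $Z_a$ and has $\inf\|x\|>0$. We will use the estimate
\begin{equation}\label{eq:interp}
|x_i(t)|\le C\Bigl(\tau^{-i}\int_t^{t+\tau}|y(r)|\,dr+\tau^{r_i}\sup|v|\Bigr),\qquad\tau>0 .
\end{equation}
It follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $n$.

\emph{Orders two and three.} Put $E=x_1x_2$ for $n=2$, and $E=x_1x_3-x_2^2/2$ for $n=3$. If $E>0$, then $p_x$ has no root in $[0,\infty)$. So $E\le0$ on $Z_a$. There $yv\ge a|y|$, and hence $\dot E\ge a|y|$. Thus $y$ is integrable, and \eqref{eq:interp} gives $x\to0$, a contradiction.

\emph{Order four.} Now $a>D$. The zeros of $x_2$ are isolated, because $(c,0,0,0)^\top\in Z_a$ only for $c=0$. Put
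\[
E=x_2x_4-\tfrac12x_3^2-a|x_1|,\qquad\text{so that}\qquad \dot E=(v-a\sign x_1)\,x_2 .
\]
Almost everywhere, one of three cases holds.
\begin{itemize}
\item If $x_1x_2>0$, then $v\sign x_1\ge a$, so $\dot E\ge0$.
\item If $x_1x_2<0$ and $x\in\pm\Kc_a$, then $\dot E=0$ by Proposition~\ref{prop:ride}.
\item If $x_1x_2<0$ and $x\notin\pm\Kc_a$, then $|v|\le D$, so $\dot E\ge(\gamma-2D)|x_2|>0$.
\end{itemize}

We claim that $x_1x_2$ takes both signs at arbitrarily late times. If $|y|$ were eventually nondecreasing, then $y$ would have a fixed sign and $v\sign y\ge a$. All coordinates would acquire the sign of $y$, and the solution would leave $Z_a$. If $|y|$ were eventually nonincreasing, then $y$ would tend to a constant $c$. By \eqref{eq:interp} applied to $y-c$, the state would tend to $(c,0,0,0)^\top\in Z_a$, that is, to the origin. This proves the claim.

It follows that $x_2$ vanishes at arbitrarily late times, and $E\le0$ at these times. So the nondecreasing function $E$ has a finite limit. Choose $t_j\to\infty$ such that $\|x(t)\|\ge\rho_j/2$ for all $t\ge t_j$, where $\rho_j=\|x(t_j)\|$. By (H1), a subsequence of the solutions $\Delta_{1/\rho_j}x(t_j+\rho_jt)$ converges to a solution in $Z_a$ with norm at least $1/2$. The function $E$ is homogeneous of degree four and the $\rho_j$ are bounded away from zero. Hence $E$ is constant along the limit solution.

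Therefore $v=a\sign y$ almost everywhere along it. By the claim it has an interval with $x_1x_2<0$, and by the third case it then meets $\pm\Kc_a$, say $\Kc_a$. Just after any time with $x\in\Kc_a\setminus\{0\}$ we have $y>0$, and so $v=a$. By \eqref{eq:P}, the solution remains in $\Kc_a$ with $v=a$ forever. All its coordinates then become positive, so it leaves $Z_a$. This contradiction proves \eqref{eq:fts}.

\emph{Smooth version.} Enlarge $S$ so that it contains $\supp\chi$ and the origin. By homogeneity and compactness, $p_x(s)+as^n/n!\ge c(\|x\|+s)^n$ on $S\times[0,\infty)$ for some $c>0$. Also $\|x(t+s)\|\le C(\|x(t)\|+s)$, since $|v|\le\gamma+D$. By \eqref{eq:P} there is thus $c'>0$ with the following property: if $v\ge a$ since the last visit to $S\setminus\{0\}$, then $x\in K_a$ and $x_1\ge c'\|x\|^n$.

Let $R=\{x\in\Kc_a:\ x_1\ge c'\|x\|^n/2\}$. Smooth \eqref{eq:law} by a fine partition of unity. Keep $\pm u_+(\pm x)$ on $\pm R$, use the constant $0\in U(x)$ on balls centered on $x_1=0$, and let all other balls avoid this hyperplane. The resulting feedback is finite-time stabilizing by (H2), and it satisfies $yu\ge0$ outside $\pm\supp\chi$. By the property above, a solution that meets $S\setminus\{0\}$ stays in the interior of $R$ until it reaches the origin. The same holds for $-S$, so the feedback is cautious.
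\end{proof}

\begin{rem}
For $n=2$, a solution of \eqref{eq:sys}, \eqref{eq:law} enters $\pm K_a$ immediately after a sign change of $y$. It therefore has at most one sign change, and the restriction $n\ge3$ in Theorem~\ref{thm:ring} is sharp.
\end{rem}

\subsection{Quasi-continuous control of arbitrary order}

For $n\ge5$ the control must sometimes push into an overshoot. We do this only in thin zones just before a zero of $y$. A trajectory leaves each zone as a slightly smaller dilated copy of the trajectory it would otherwise have followed. The dynamics modulo dilations are thus unchanged outside the zones, a device reminiscent of the plugs of \citet{Wil66}. Arbitrarily many zones fit in front of one simple zero, so any growth between zeros can be compensated.

\begin{prop}\label{prop:nominal}
Let $n\ge5$ and $D=0$. There is an odd homogeneous feedback $v_*$, smooth outside the origin, that is finite-time stabilizing and equals $1$ on $\partial K_1\setminus\{0\}$.
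\end{prop}

\begin{proof}
Take $u_+$ from Proposition~\ref{prop:inner} with $\gamma=b=1$. Let $u_0=\pm u_+(\pm x)$ on $\pm K_1$ and $u_0=\sign x_1$ on $Z_1$.

\emph{Step 1: simple zeros.} We show that a solution of $u_0$ that stays in $Z_1\setminus\{0\}$ has a simple zero of $y$ at a positive time. The output changes sign infinitely often, since otherwise all coordinates would acquire the same sign. Suppose that all these sign changes have multiplicity at least three. On an interval containing exactly $m$ of them, Rolle's theorem gives at least $3m-n+1$ distinct zeros of $x_n$. But $x_n$ is strictly monotone on each of $m+1$ subintervals. This is impossible for $m>n/2$.

Consequently there are $T,\eta,\varepsilon>0$ such that every solution of an $\varepsilon$-perturbation of $u_0$ with $\|x(0)\|=1$ does one of the following by the time $T$:
\begin{itemize}
\item[(A)] it enters $\pm K_1$;
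\item[(B)] it reaches a point with $\|x\|<1/2$ and $|x_1|>\eta$;
\item[(C)] it has a zero of $y$ with $|x_2|>\eta$ at a time $t>\eta$.
\end{itemize}
Otherwise (H1) would give a limit solution of $u_0$ that stays in $Z_1$ and has no simple zero at a positive time. It would also contain no point with $\|x\|<1/2$ and $x_1\ne0$, so it would never reach the origin. This contradicts the preceding paragraph. Let $M$ bound $\|x\|$ on $[0,T]$ for all the perturbed solutions considered.

\emph{Step 2: one zone.} For $\zeta=(\zeta_2,\dots,\zeta_{n-1})$ put $Q_\zeta(s)=-s+\sum_{j=2}^{n-1}\zeta_js^j$. Fix $\beta>0$ such that $|Q_\zeta'+1|\le1/2$ on $[-5,1]$ whenever $|\zeta|\le4\beta$. The map
\[
J(\rho,s,\zeta)=\Delta_\rho\bigl(Q_\zeta(s),Q_\zeta'(s),\dots,Q_\zeta^{(n-1)}(s)\bigr),\qquad \rho>0,\ -5<s<0,\ |\zeta|<4\beta,
\]
is a diffeomorphism onto an open cone. Indeed, for $x=J(\rho,s,\zeta)$ the first positive root $\tau$ of $p_x$ is simple. If $q_j$ are the Taylor coefficients of $p_x$ at this root, then
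\begin{equation}\label{eq:chart}
\rho=|q_1|^{1/(n-1)},\qquad s=-\tau/\rho,\qquad \zeta_j=\rho^{j-1}q_j/|q_1| .
\end{equation}
The free motion keeps $\rho$ and $\zeta$ fixed and has $\dot s=1/\rho$. Let the zone $\B$ be the image of $\{-4\le s\le-1,\ |\zeta|\le3\beta\}$.

Take smooth functions $\theta(s)$ and $\psi(\zeta)$ with values in $[0,1]$. Let $\theta=0$ for $s\le-3$ and $\theta=1$ for $s\ge-2$. Let $\psi=1$ for $|\zeta|\le\beta$ and $\psi=0$ for $|\zeta|\ge2\beta$. For small $\alpha>0$ put
\[
\lambda=1-\alpha\psi(\zeta),\qquad Y_\zeta(s)=\bigl(1-\theta(s)\bigr)Q_\zeta(s)+\theta(s)\,\lambda^nQ_\zeta(s/\lambda).
\]
Define $\tilde J$ like $J$, with $Y_\zeta$ in place of $Q_\zeta$, on $\{-4\le s\le-1,\ |\zeta|\le3\beta\}$. The map $J^{-1}\tilde J$ has the form $(\rho,s,\zeta)\mapsto(\rho f(s,\zeta),\Psi(s,\zeta))$. As $\alpha\to0$, we have $f\to1$ and $\Psi\to\mathrm{id}$ in $C^1$ on a compact convex set. So $\tilde J$ is an embedding for a small $\alpha$, which we now fix.

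The derivative $Y_\zeta^{(n)}(s)$ vanishes unless $-3\le s\le-2$ and $|\zeta|\le2\beta$. Therefore the formula
\[
w\bigl(\tilde J(\rho,s,\zeta)\bigr)=Y^{(n)}_\zeta(s),\qquad w=0\ \text{ outside the image of }\tilde J,
\]
defines a function $w$ that is smooth outside the origin and homogeneous of degree zero. Since $\alpha$ is small, its support lies in the interior of $\B$. The curves $t\mapsto\tilde J(\rho,t/\rho,\zeta)$ solve $y^{(n)}=w(x)$. Moreover, $\tilde J=J$ for $s\le-3$, and $\tilde J(\rho,s,\zeta)=J(\lambda\rho,s/\lambda,\zeta)$ for $s\ge-2$.

Thus a solution entering $\B$ at $J(\rho,-4,\zeta)$ leaves it at $\Delta_\lambda J(\rho,-1,\zeta)$. This is the exit point of the free motion, dilated by $\lambda\le1$. If $|\zeta|\le\beta$, then $\lambda=1-\alpha$.

\emph{Step 3: many zones.} For real $\mu\ne0$, the function $w_\mu(x)=\mu w(x/\mu)$ acts in the same way in the zone $\mu\B$, with the same $\alpha$. The dilation-invariant quantity $\kappa=|x_2|^n/|x_1|^{n-1}$ lies between two positive constants on $\B$, and $\kappa(\mu x)=|\mu|\kappa(x)$. For all sufficiently large $|\mu|$ the following hold.
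\begin{itemize}
\item On the unit sphere, $\mu\B$ is arbitrarily close to $x_1=0$. In particular, it contains no point as in (B).
\item The zone $\mu\B$ is disjoint from $\pm\Kc_1$, because $Q_\zeta(s)>0$ for $s\in[-4,-1]$ and $Q_\zeta(1)\le-1/2$.
\item Shortly before a zero as in (C) with $\mu x_2<0$, the solution meets the entry face $s=-4$ of $\mu\B$ at a point with $|\zeta|\le\beta$.
\end{itemize}
To see the last statement, let $t_*$ be the time of the zero. For $t<t_*$ close to $t_*$, the polynomial $p_{x(t)}$ has a simple root $\tau(t)\sim t_*-t$, with $|q_1|\ge\eta/2$ and bounded $q_j$. These estimates depend only on $\eta$ and $M$. Apply \eqref{eq:chart} to $x(t)/\mu$. As $|\mu|\to\infty$, both $\rho$ and $\zeta$ tend to zero uniformly, and $s=-\tau/\rho$ passes through $-4$ at a time tending to $t_*$.

Choose $m$ with $M(1-\alpha)^m<1/2$. Choose large numbers $\mu_1<\dots<\mu_m$ with ratios so large that the $2m$ zones $\pm\mu_k\B$ are pairwise disjoint. The regularization of $u_0$ equals $[-1,1]$ on $x_1=0$. So there is a smooth odd $\varepsilon$-perturbation $v_0$ of $u_0$ that vanishes on all zones and equals $\pm u_+(\pm x)$ on $\pm\Kc_1\setminus\{0\}$. Put
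\[
v_*=v_0+\sum_{k=1}^m\bigl(w_{\mu_k}+w_{-\mu_k}\bigr).
\]

\emph{Step 4: convergence.} Solutions of $v_0$ and of $v_*$ are unique outside the origin. The lateral boundary of a zone consists of trajectories. So a zone is entered only through its entry face, and it is left in finite time.

Let $x$ solve $v_*$ from a point of the unit sphere outside the zones, and let $\bar x$ solve $v_0$ from the same point. Use Step 2 and homogeneity at each passage through a zone. Whenever $\bar x(t)$ is outside the zones, and before it reaches the origin, we find that $x$ passes through $\Delta_{\Lambda(t)}\bar x(t)$. Here $\Lambda(t)\le1$ is the product of the factors $\lambda$ collected so far.

If $\bar x$ reaches the origin, then $\inf\|x\|=0$. In case (A), the solution $x$ enters $\pm K_1$ and reaches the origin. In case (B), it reaches a point outside the zones with norm below $1/2$. The same holds in case (C), where $\Lambda\le(1-\alpha)^m$. Repeating the argument after a dilation shows that $\inf\|x\|=0$ for every solution, and (H2) completes the proof.
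\end{proof}

\begin{thm}\label{thm:all}
For every $n\ge2$ there is $c_n\in(0,1]$, with $c_n=1$ for $n\le4$, such that the following holds for all $\gamma>D\ge0$. There is an odd homogeneous finite-time stabilizing feedback with $|u|\le\gamma$, smooth outside the origin, under which no solution starting in $\pm\Kc_b$, $b=c_n(\gamma-D)$, overshoots for any admissible disturbance. In particular, this feedback is harmless.
\end{thm}

\begin{proof}
Let $a=\gamma-D$. We first choose an odd homogeneous inclusion $y^{(n)}\in\F(x)\subset[-a,a]$ that satisfies \eqref{eq:fts} and has $b\in\F(x)$ on $\partial K_b\setminus\{0\}$. For $n\le4$, take $b=a$ and the regularization of \eqref{eq:law} with $(\gamma,D)$ replaced by $(a,0)$. For $n\ge5$, take $c_n=1/\sup|v_*|$ and the regularization of $b\,v_*(x/b)$.

Let $V$ be given by (H3). Replacing it by $V(x)+V(-x)$, we may assume that it is even. With $u_+$ from Proposition~\ref{prop:inner} for the data $\gamma,D,b$, put
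\[
u=\pm u_+(\pm x)\ \text{ on }\pm K_b,\qquad u=-\gamma\sign\frac{\partial V}{\partial x_n}\ \text{ on }Z_b .
\]
The second formula is the usual Lyapunov redesign \citep{Khalil02}. A solution that enters $\pm K_b$ reaches the origin. Consider one that stays in $Z_b\setminus\{0\}$. Outside $\pm\Kc_b$,
\[
\frac{\partial V}{\partial x_n}\,v\le-a\Bigl|\frac{\partial V}{\partial x_n}\Bigr|\le\frac{\partial V}{\partial x_n}\,f\qquad\text{for all }f\in\F(x).
\]
In $\pm\Kc_b$, Proposition~\ref{prop:ride} gives $v=b\sign x_1\in\F(x)$ almost everywhere. In both cases $\dot V$ obeys the bound in (H3), so $x\to0$. By (H2), the feedback is finite-time stabilizing.

The sets $\Kc_b$ and $-\Kc_b$ are disjoint on the unit sphere, and $\gamma\in U(x)$ on $\partial K_b\setminus\{0\}$. Hence there are arbitrarily small smooth odd perturbations of $u$ that equal $\pm u_+(\pm x)$ in a neighborhood of $\pm\Kc_b\setminus\{0\}$. They are finite-time stabilizing by (H2). By Proposition~\ref{prop:inner}, they keep $\Kc_b$ and $-\Kc_b$ invariant. Since $K_0\subset K_b$, they are harmless.
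\end{proof}

\begin{rem}
The added terms $w_\mu$ act only where $x_1x_2<0$, and they are bounded by a constant times $|x_2|^n/|x_1|^{n-1}$. They are thus a higher-order counterpart of the damping term of \citet{RE25b}, which has the size $x_2^2/|x_1|$ and is active in the same two quadrants. Here the term is needed only on a finite range of scales, which keeps the control bounded.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:5}

For static feedback with Filippov solutions, we determined how far a global two-sided non-overshooting control with limited amplitude can rely on braking. The rule of never pushing ahead of an overshoot admits convergence exactly for $\gamma>D$ at orders two and three, exactly for $\gamma>2D$ at order four, and for no amplitude at higher orders. Order two is also the only one at which a harmless convergent feedback can have finitely many overshoots on every solution. If pushing ahead of an overshoot is allowed, a harmless quasi-continuous finite-time control exists for every order and every $\gamma>D$.

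The constructions contain parameters chosen by compactness, so they establish existence and do not provide tuning rules. The constant $c_n$ obtained for $n\ge5$ is not explicit. Whether $c_n=1$ is attainable at these orders remains open.

\end{document}
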